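# Undecidability of Myopic Optimality for Restless Multiarmed Bandits with Imperfect Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler activates $M$ of $N$ projects in each slot. The projects follow the same multi-state Markov chain and are observed through noise. Wang (2016) stated that the myopic policy is optimal, for any $M$, under closed-form conditions: total positivity, informative observations, ordered initial beliefs and separated rewards. We show that, on rational instances satisfying all these conditions, it is undecidable whether the myopic policy is optimal over the infinite horizon. This holds for every rational discount factor in $(0,1)$ and all $1\le M<N$, with three observation values and a bounded number of states. In particular the conditions are not sufficient, and we give an explicit three-state counterexample. A stronger condition on the observations restores optimality when $M=1$ or observations are binary. For $M\ge2$ and three observation values, the question stays undecidable under the stronger condition, however large a margin of reward separation is imposed.

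## I. Introduction

A scheduler controls $N$ independent projects that follow the same $X$-state Markov chain. In each slot it activates $M$ of them. Each active project pays a state-dependent reward and returns a noisy observation with $Y$ possible values. This is a restless multiarmed bandit [2], a class that is PSPACE-hard in general [3]. It is also a partially observed Markov decision process, and exact infinite-horizon planning for general processes of that kind is undecidable [4]. One therefore looks for structured cases in which the myopic policy, which maximizes the immediate reward, is optimal.

Earlier work goes in two directions. The first exhibits failures of the myopic policy, caused by non-identical projects [5], negative correlation [6], or rewards that are not additive over the active projects [7]. The second gives sufficient conditions for optimality.

For *two-state* projects that are identical, positively correlated and perfectly observed, the myopic policy is optimal with one play [6] and with several [8]. Sensing errors are treated in [9], [10], under restrictions on the parameters.

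For *multi-state* projects, Ouyang and Teneketzis [11] gave sufficient conditions under perfect observation. Wang [1] proposed conditions for imperfect observation, reproduced as Assumption 1 below. That paper states that they suffice for one play (its Theorem 1) and, unchanged, for several plays (its Section IV-C). It also conjectures that the reward separation condition can be removed.

### A. Contribution of the Paper

We ask how far conditions of this kind can be improved, and show that they cannot be improved to an exact, checkable criterion. The discount factor lies in $(0,1)$ throughout, and all transition and observation probabilities are positive.

- **Undecidability (Theorem 3).** Fix a rational discount factor and $1\le M<N$. Infinite-horizon optimality of the myopic policy is undecidable under Assumption 1, with $Y=3$ and bounded $X$. For $M\ge2$ this remains true under the stronger Assumption 1\*. Any fixed margin of reward separation may be imposed.
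- **Counterexamples (Theorem 2).** Theorem 1 of [1] fails for $(X,Y,N,M)=(3,2,2,1)$. Its extension to several plays fails for $(3,3,3,2)$, even under Assumption 1\*.
- **What remains true (Theorem 1).** Assumption 1 suffices if $X=2$. Assumption 1\* suffices if $M=1$ or $Y=2$. So under Assumption 1\*, undecidability begins exactly at two plays and three observation values.

The reduction faces two difficulties. The matrices must be totally positive and shared by all projects, so an arbitrary automaton cannot serve as a project. Also, when the encoded problem has no solution, every myopic decision must be certified as optimal. We resolve the first by hiding an automaton in a small perturbation of a rank-two chain, without changing the law of the observations. We resolve the second by designing the perturbation so that the optimal policies are known explicitly.

The reduction starts from Post's correspondence problem [13]. Its matrix encoding is due to Paterson [14], and the squared-difference test to Claus and to Blondel and Canterini (see [15], [17]). Placing scaled matrices inside positive stochastic matrices is an idea of Turakainen [16]. Theorem 1 follows the exchange argument of [1].

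### B. Organization

Section II sets up the model. Section III proves the positive result and gives the counterexamples. Section IV proves undecidability, and Section V concludes. The auxiliary proofs are in the appendices.

## II. Problem Formulation

Let $A=(a_{ij})$ be the $X\times X$ transition matrix, with rows $A_i$, and let $B=(b_{iy})$ be the $X\times Y$ observation matrix. Both have positive entries. The reward vector $R$ is nondecreasing. A prime denotes transposition, $e_i$ is a unit vector, and $B(y)=\operatorname{diag}(b_{1y},\dots,b_{Xy})$.

### A. Information State

The belief $x_t^{(n)}$ is the conditional law of the state of project $n$ in slot $t$. A passive belief $x$ becomes $A'x$. An active one produces observation $y$ with probability $d(x,y)$ and becomes $T(x,y)$, where

$$d(x,y)=\mathbf 1'B(y)A'x,\qquad T(x,y)=\frac{B(y)A'x}{d(x,y)}.$$

A policy uses past actions and observations to choose sets $U_t$ of $M$ projects. It aims to maximize

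$$\mathbb E\sum_{t=0}^{H}\beta^t\sum_{n\in U_t}R'x_t^{(n)},\qquad 0<\beta<1,\quad H\le\infty .$$

### B. Myopic Policy

**Definition 1.** The likelihood ratio order $x\le_r\check x$ means that $x(i)\check x(j)\le x(j)\check x(i)$ for all $i>j$. For positive vectors this says that $\check x(i)/x(i)$ is nondecreasing. The inequality is *strict* if this ratio is strictly increasing.

This is the standard orientation, and the one used in the proofs of [1].

**Definition 2.** A policy is *myopic* if it always activates $M$ projects with the largest values of $R'x_t^{(n)}$, as in equation (6) of [1]. Ties may be broken arbitrarily.

## III. Optimality and Its Failure

### A. Value Function

Let $V_t(\mathbf x)$ be the optimal value from slot $t$ at the belief profile $\mathbf x$, with $V_{H+1}=0$ when $H$ is finite. Put

$$C_t(\mathbf x,U)=\beta\,\mathbb E[V_{t+1}(\mathbf x_{t+1})\mid\mathbf x,U],\qquad W_t(\mathbf x,U)=\sum_{n\in U}R'x^{(n)}+C_t(\mathbf x,U).$$

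Then $V_t=\max_UW_t$. We call the maximizers *optimal sets*. A policy is optimal if and only if it almost surely chooses an optimal set in every slot.

### B. Assumptions

Let $G=\sum_{t\ge1}\beta^tA^tR$, so that $G=\beta A(R+G)$.

**Assumption 1** ([1]).

1. $A_1\le_r\dots\le_rA_X$.
2. The columns of $B$ increase in the order $\le_r$.
3. For some $2\le K\le Y$, we have $T(A'e_1,K)\ge_r(A')^2e_1$ and $T(A'e_X,K-1)\le_r(A')^2e_1$.
4. The initial beliefs form a $\le_r$-chain between $A_1$ and $A_X$.
5. $R-G$ is nondecreasing.

**Assumption 1\*.** Assumption 1 holds with 1.3 replaced by

$$T(e_1,K)\ge_rA'e_X,\qquad T(e_X,K-1)\le_rA'e_1.\tag{1}$$

Either assumption holds *with margin* $\sigma\ge1$ if, in addition, $R-\sigma G$ is nondecreasing.

**Remark.** In [1], condition 1.5 is written with a matrix $Q$ obtained by diagonalizing $A$. The vectors $QR$ and $G$ differ by a constant vector, so the two forms agree. Every transition matrix constructed below is diagonalizable over $\mathbb R$.

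### C. Properties

We use the following standard consequences of 1.1 and 1.2 ([12]; see also [1, Propositions 2–4]).

- $A'$ preserves $\le_r$, and $A$ preserves nondecreasing vectors.
- If $A'x\le_rA'\check x$, then $d(x,\cdot)$ is stochastically smaller than $d(\check x,\cdot)$, and $T(x,y)\le_rT(\check x,\check y)$ whenever $y\le\check y$.

In particular, Assumption 1\* implies Assumption 1.

**Lemma 1.** Assume 1.1 and 1.2.

(a) Replace one belief $x$ of a profile by $\check x$, where $A'x\le_rA'\check x$. Then, for each $U$, the value $C_t(\cdot,U)$ increases by an amount in $[0,G'(\check x-x)]$.

(b) Let $U^+$ arise from $U$ by replacing $j\in U$ with $i\notin U$, where $A'x^{(j)}\le_rA'x^{(i)}$. Then
$$|C_t(\mathbf x,U^+)-C_t(\mathbf x,U)|\le G'(x^{(i)}-x^{(j)}).$$

*Proof.* See Appendix A. ∎

All our constructions start from the following *affine model*. Fix a rational $0<\lambda\le1/(100\sigma)$. Let $X\ge3$, and let $s=(s_1,\dots,s_X)'$ be equally spaced from $-1$ to $1$. Products and powers of vectors are entrywise, and $\langle\cdot\rangle$ is the average of the entries. Put

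$$m=\langle s^2\rangle\le\tfrac23,\qquad [v]=\frac{\mathbf 1+vs}{X},\qquad a_{ij}=\frac{1+\lambda s_is_j}{X},\qquad b_{iy}=c_y(1+\theta_ys_i).$$

Here $-\frac12\le\theta_1<\dots<\theta_Y=\frac12$, the $c_y$ are positive, $\sum c_y=1$ and $\sum c_y\theta_y=0$. The *score* of a belief is $z(x)=s'x\in[-1,1]$. Set $\theta_0=0$, and define

$$F_\theta(z)=\frac{m(\theta+\lambda z)}{1+m\lambda\theta z},\qquad d_y(z)=c_y(1+m\lambda\theta_yz)\ \ (y\ge1),\qquad d_0(z)=1 .$$

**Proposition 1.** The affine model has the following properties.

1. If $z=z(x)$, then $A'x=[\lambda z]$ and $d(x,y)=d_y(z)$. The next score is $F_{\theta_y}(z)$ after observation $y$, and $F_0(z)=m\lambda z$ after a passive slot. The map $F_\theta(z)$ is strictly increasing in $\theta$ and in $z$.
2. Let $|v|,|v'|\le\nu$ with $0<\nu\le\lambda$, and let $4\nu\le|\theta|\le\frac12$. The belief proportional to $(1+vs)(1+\theta s)$ is strictly above $[v']$ if $\theta>0$, and strictly below it if $\theta<0$.
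3. Conditions 1.1 and 1.2 hold strictly. If $\theta_K\ge4\lambda$ and $\theta_{K-1}\le-4m\lambda^2$, then 1.3 and the first inequality of (1) hold strictly. If also $\theta_{K-1}\le-4\lambda$, so does the second inequality of (1).
4. If $\langle R\rangle=0$ and $\langle sR\rangle=m$, then $G=\gamma s$, where $\gamma=\beta m\lambda/(1-\beta m\lambda)\le\lambda$.

*Proof.* See Appendix A. ∎

### D. Analysis of Optimality

**Theorem 1.** Every myopic policy is optimal, for every horizon, in each of these cases:

(i) Assumption 1 holds and $X=2$;

(ii) Assumption 1\* holds and either $M=1$ or $Y=2$.

*Proof.* We first show that the beliefs always form a chain. For $X=2$ this is automatic. In case (ii), passive beliefs keep their order and land between $A'e_1$ and $A'e_X$. By (1), an observation $y\ge K$ puts a belief above this interval, and $y<K$ puts it below. If $M=1$, only one project is observed. If $Y=2$, active projects sent to the same side received the same observation, so they keep their order.

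Now let $j\in U$ and $i\notin U$ satisfy $R'x^{(i)}\ge R'x^{(j)}$. If $x^{(i)}\ge_rx^{(j)}$, then by Lemma 1(b) exchanging them raises $W_t$ by at least $(R-G)'(x^{(i)}-x^{(j)})\ge0$. Otherwise $x^{(i)}\le_rx^{(j)}$, so the two rewards are equal. Then 1.5 forces $G'x^{(i)}=G'x^{(j)}$, and $W_t$ is unchanged. Any myopic set can be reached from an optimal set by such exchanges. ∎

For the counterexamples, take the affine model with $X=3$, so that $m=\frac23$. Let $R=s+\frac12(s^2-m\mathbf 1)$, which is $(0,1,4)'$ up to a positive affine change. By Proposition 1.4, the rewards are separated with margin $\sigma$. Since $\langle s^2R\rangle=m/6$, a belief $p\propto(1+vs)(1+\theta s)$ satisfies

$$z(p)=\frac{m(v+\theta)}{1+mv\theta},\qquad R'p=\frac{m(v+\theta+v\theta/6)}{1+mv\theta}.\tag{2}$$

**Example A** ($N=2$, $M=1$, $Y=K=2$). Let $\theta_1=-6\lambda/(18+\lambda)$, and start both projects at $[0]$. Assumption 1 holds by Proposition 1.3. Suppose the first project used returns observation 2. A myopic policy uses it again; suppose it then returns observation 1. In slot $t=2$ the beliefs are
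$$p\propto(1+\lambda s/3)(1+\theta_1s),\qquad q=[0].$$

**Example B** ($N=3$, $M=2$, $Y=K=3$). Start project 1 at $[\eta]$, for a small $\eta\in(0,\lambda)$, and the others at $[0]$. Let
$$\theta_1=-\tfrac1{10},\qquad p\propto(1+m\lambda\eta s)(1+\theta_1s),\qquad \theta_2=R'p/m,\qquad c_1=c_2 .$$
Then $\theta_2>\theta_1$, and $\theta_2\to\theta_1$ as $\eta\to0$. So Assumption 1\* holds for small $\eta$. A myopic policy first uses project 1 and, say, project 2. Suppose they return observations 1 and 2. In slot $t=1$ the beliefs are $p$, $q=[\theta_2]$ and $[0]$, and the last has the strictly largest reward.

In both examples the scheduler must now choose between $p$ and $q$. By (2), $R'p=R'q$ and $z(p)>z(q)$. Denote the two choices by $U_p$ and $U_q$.

**Lemma 2.** Let $H>t$. In Example A, and in Example B with $\eta$ small enough,
$$C_t(U_p)-C_t(U_q)\le-\tfrac14\beta m\lambda\,\bigl(z(p)-z(q)\bigr).$$
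This persists, uniformly in $H$, under small changes of $\theta_1$ in Example A and of $\theta_2$ in Example B.

*Proof.* See Appendix B. ∎

**Theorem 2.** For every $\beta\in(0,1)$ and $\sigma\ge1$, there are three-state instances of each of the following kinds on which no myopic policy is optimal for any $3\le H\le\infty$:

(i) $(Y,N,M)=(2,2,1)$, and Assumption 1 holds with margin $\sigma$;

(ii) $(Y,N,M)=(3,3,2)$, and Assumption 1\* holds with margin $\sigma$.

*Proof.* Increase $\theta_1$ slightly in Example A, or decrease $\theta_2$ slightly in Example B, adjusting the $c_y$ accordingly. The assumptions still hold, and
$$0<R'(p-q)<\tfrac14\beta m\lambda\,\bigl(z(p)-z(q)\bigr).$$
Every myopic policy reaches the described profile with positive probability and chooses $U_p$ there. By Lemma 2, $W_t(U_p)<W_t(U_q)$. ∎

### E. Discussion

*1) Comparison.* One step of [1] that fails is its Proposition 5, which asserts that the beliefs stay stochastically ordered. In Example A, the distinct beliefs $p$ and $q$ give the same mean to a strictly increasing reward, so they are incomparable. The first inequality of (1) holds in all our constructions. The failure therefore persists if the first inequality of 1.3 is read with $(A')^2e_X$ on its right side. Example B fails for a different reason: two projects observed in the same slot can become incomparable even under (1).

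*2) Bounds.* In the affine model with $M=1$ and $Y=2$, condition 1.3 only needs $|\theta_1|$ of order $\lambda^2$. Example A fails with $|\theta_1|$ close to $\lambda/3$, while $|\theta_1|\ge4\lambda$ gives (1). So (1) asks for the right order of informativeness.

## IV. Undecidability

An instance of Post's correspondence problem (PCP) consists of pairs of words $(\mathsf a_i,\mathsf b_i)$ over $\{1,2\}$. A *solution* is a nonempty sequence $i_1,\dots,i_j$ with $\mathsf a_{i_1}\cdots\mathsf a_{i_j}=\mathsf b_{i_1}\cdots\mathsf b_{i_j}$. Existence of a solution is undecidable for five pairs [13].

Fix $1\le M<N$, a rational $\beta\in(0,1)$ and a rational $\sigma\ge1$.

### A. Construction

**Base instance.** Take the affine model with $Y=3$, $K=2$ and $R=s$. The number $X$ is fixed below. Put

$$\bar\theta=-\frac{m\lambda}2,\qquad z_1=\frac m2,\qquad z_2=F_{1/2}(z_1),\qquad z_0=F_{\bar\theta}(z_2),\qquad \theta_2=\frac{1-2\lambda z_0}{2-m\lambda z_0}.$$

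Substitution gives

$$F_{1/2}(0)=F_{\theta_2}(z_0)=z_1,\qquad F_{\bar\theta}(z_1)=0.\tag{3}$$

By monotonicity, $z_2>z_1$ and $0<z_0<m\lambda$. Hence $\frac14<\theta_2<\frac12=\theta_3$. Let $\theta_1=\bar\theta$ if $M=1$ and $\theta_1=-\frac12$ if $M\ge2$, and let $c_2=c_3$. Project 1 starts at $[z_0/m]$, and the others start at $[0]$.

By Proposition 1, this instance satisfies Assumption 1 with margin $\sigma$, and also Assumption 1\* if $M\ge2$. The same proposition gives:

**(S)** A passive slot leaves a score in $[-m\lambda,m\lambda]$. Observations 2 and 3 leave a score above $m\lambda$. If $M\ge2$, observation 1 leaves a score below $-m\lambda$.

**Code.** Define the following words of observations.

| | $\mathsf p$ | $\mathsf u$ | $\mathsf v$ | $\mathsf e$ |
|---|---|---|---|---|
| $M=1$ | 21 | 31 | 33121 | $\mathsf{vv}$ |
| $M\ge2$ | 2 if $N-M$ is odd, 22 otherwise | 22 | 3 | $\mathsf{vv}1$ |

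Let $\mathsf k_i=\mathsf u^i\mathsf{vv}$ for $1\le i\le5$. The *code* of a nonempty sequence $i_1,\dots,i_j$ is $\mathsf p\,\mathsf k_{i_1}\cdots\mathsf k_{i_j}\,\mathsf e$. For matrices $E_y$ and a word $w=y_1\cdots y_t$, write $E_w=E_{y_t}\cdots E_{y_1}$.

**Lemma 3.** There is an integer $r$, depending only on which of the three codes is used, with the following property. From a five-pair PCP instance and a rational $\kappa>0$, one can compute rational $r\times r$ matrices $E_1,E_2,E_3$ and rational vectors $\alpha_0,\omega_0$ such that, with $\psi(w)=\omega_0'E_w\alpha_0$:

1. $\psi(w)<0$ if $w$ begins with the code of a solution, and $\psi(w)>0$ otherwise;
2. $|\psi(w)|\le\kappa^{|w|}$;
3. $E_0=E_1+E_2+E_3$ has $r$ distinct positive eigenvalues.

*Proof.* See Appendix C. ∎

Set $\ell=2r+2$ and $X=6\ell+11$, which fixes the base instance. Let $\delta=\frac12\min_yc_y$, so that $d_y(z)\ge\delta$. Apply Lemma 3 with $\kappa=\delta^M/4$.

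The *record* $h\in\{0,1,2,3\}^t$ lists the observations of project 1, with 0 for a passive slot. Let $D(h)$ be the product of the factors $d_y(z)$ along the scores determined by $h$. Let $\pi(h)$ be the product of the letter weights
$$\pi_1=\pi_2=\kappa,\qquad\pi_3=1,\qquad\pi_0=1+2\kappa .$$
The number $\psi(h)=\omega_0'E_h\alpha_0$ is the sum of $\psi(w)$ over all ways of replacing the zeros of $h$ by observations. Hence $|\psi(h)|\le\pi(h)$. For $\epsilon>0$ define

$$\rho_t=\frac{\epsilon^{t+2}\pi(h)}{D(h)},\qquad \chi_t=\begin{cases}\rho_t,&t\text{ odd},\\[2pt] \epsilon^2\rho_t\,\psi(h)/\pi(h),&t\text{ even}.\end{cases}\tag{4}$$

We call $\chi_t$ the *bonus*.

**Lemma 4.** One can compute an arbitrarily small rational $\epsilon>0$ and a rational instance, with the same $X$ and $Y$, such that:

1. it satisfies Assumption 1 with margin $\sigma$, and Assumption 1\* if $M\ge2$, and its transition matrix is diagonalizable over $\mathbb R$;
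2. under every policy, the observations and scores have the same joint law as in the base instance;
3. activating project 1 in slot $t$ pays its score plus $\chi_t$ in expectation;
4. a project $n\ge2$ with score $z$ pays $z$ in expectation, and its predicted belief is $[\lambda z]$.

*Proof.* See Appendix D. ∎

Each $F_{\theta_y}$, $0\le y\le3$, is a ratio of affine functions with integer coefficients, and scores lie in $[-1,1]$. So we can compute from the base instance an integer $J$ such that every score in slot $t$ has denominator at most $J^{t+1}$. Distinct scores in slot $t$ then differ by at least $J^{-2t-2}$. We apply Lemma 4 with

$$\epsilon\le\min\{\delta J^{-2},\ \beta\kappa/20\}.\tag{5}$$

### B. Optimality

A *top set* is a set of $M$ projects with the largest scores. A history is *critical* if some top sets contain project 1 and others do not.

**Lemma 5.** In the constructed instance, every myopic set is a top set. In a slot $t<H$, the optimal sets are exactly the top sets if the history is not critical, and exactly the top sets containing project 1 if it is critical.

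*Proof.* An active slot multiplies $\rho_t$ by $\epsilon\pi_y/d_y$ with probability $d_y$. A passive slot multiplies it by $\epsilon\pi_0$. So its conditional mean is multiplied by $\epsilon\pi_0\le2\epsilon$ whatever the action. Under every policy, conditionally on the history,

$$\mathbb E\sum_{j\ge1}|\chi_{t+j}|\le3\epsilon\rho_t,\qquad\mathbb E\sum_{j\ge2}|\chi_{t+j}|\le6\epsilon^2\rho_t .\tag{6}$$

Moreover, (5) gives $\rho_t\le\epsilon^2(\epsilon/\delta)^t\le\epsilon J^{-2t-2}$.

*Only top sets can be optimal or myopic.* Let $W^0_t$ be the action value in the base instance. By Lemma 4 and (6), $|W_t-W_t^0|\le2\rho_t$. If $U$ is not a top set, exchange one of its members for a project with a larger score. By Lemma 1(b) and Proposition 1.4, this raises $W_t^0$ by at least $(1-\gamma)J^{-2t-2}>4\rho_t$. It therefore raises $W_t$. It also raises the immediate reward, since $|\chi_t|<J^{-2t-2}$.

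*Top sets differ only through the bonus.* By Lemma 1(b), all top sets have the same $W_t^0$, so all are optimal in the base instance. Hence, for a top set $U$, the value $W_t(U)$ is the optimal base value plus the expected discounted bonus collected by $U$ and an optimal continuation. By Lemma 4.4, projects $n\ge2$ with equal scores are interchangeable. So, among top sets, $W_t(U)$ depends only on whether $1\in U$. This settles the non-critical histories.

*Critical histories.* Let $\Gamma$ be the value of including project 1 minus the value of excluding it. For odd $t$, (4) and (6) give $\Gamma\ge(1-6\epsilon)\rho_t>0$.

For even $t$, the present bonus is at least $-\epsilon^2\rho_t$. The bonus in slot $t+1$ is $\rho_{t+1}>0$, and we bound its expected collected amount under the two choices.

- If project 1 is active, observation 3 puts it in every next top set, by (S). The amount is at least $d_3\cdot\epsilon\rho_t/d_3=\epsilon\rho_t$.
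- If it is passive, all $M$ active projects return 3 with probability at least $\delta^M=4\kappa$. By (S), project 1 is then in no top set. The amount is at most $(1-4\kappa)(1+2\kappa)\epsilon\rho_t\le(1-2\kappa)\epsilon\rho_t$.

Bounding later slots by (6), and using (5), we obtain
$$\Gamma\ge(2\beta\kappa-13\epsilon)\,\epsilon\rho_t>0.\qquad∎$$

**Remark.** The optimal policies do not depend on the PCP instance. A myopic policy follows them as long as the bonus is positive at each critical history it meets.

**Theorem 3.** Fix $1\le M<N$, a rational $\beta\in(0,1)$ and a rational $\sigma\ge1$. From a five-pair PCP instance one can compute a rational bandit instance with $Y=3$ and with $X$ bounded by an absolute constant. It satisfies Assumption 1 with margin $\sigma$, and also Assumption 1\* if $M\ge2$. Moreover:

(i) if the PCP instance has no solution, every myopic policy is optimal for every $H\le\infty$;

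(ii) if it has a solution, no myopic policy is optimal for $H=\infty$ or for any sufficiently large finite $H$.

*Proof.* (i) The bonus is always positive. So at a critical history every myopic set contains project 1, and Lemma 5 applies. In the last slot of a finite horizon, myopic sets are trivially optimal.

(ii) Let $w$ be the code of a solution. We show that, for large $H$, every optimal policy reaches with positive probability a critical history in an even slot $t<H$ whose record begins with $w$. All observations have positive probability, so we may prescribe them.

*Case $M=1$.* By (3), the word $\mathsf p$ moves the score along $z_0\to z_1\to0$. The word $\mathsf u$ moves it along $0\to z_1\to0$, and $\mathsf v$ along
$$0\to z_1\to z_2\to z_0\to z_1\to0 .$$
The other projects keep score 0 while passive. By Lemma 5, project 1 stays active while it returns $w$. Its score is then 0, so the history is critical, and $t=|w|$ is even.

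*Case $M\ge2$.* In slot 0, project 1 is active with $M-1$ others. Call one of them its partner. Give observation 2 to project 1 and observation 3 to the rest. By (3), project 1 and its partner now have equal scores.

Give both of them the remaining letters of $w$, and give 3 to the other active projects. By (S), the same $M$ projects stay active until the final letter 1. After that letter, the other $N-2$ projects are all strictly above the pair.

While at least $M$ projects are above the pair, the pair is passive and stays tied. In each such slot, give observation 1 to one active project and 3 to the others. By (S) and the strict monotonicity of $F_0$, exactly one project moves from above the pair to strictly below it. After $N-M-1$ such slots, exactly $M-1$ projects are above the pair, so the history is critical. The record is $w0^{N-M-1}$, whose length is even by the choice of $\mathsf p$.

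In both cases every completion of the record begins with $w$, so $\chi_t<0$. Every myopic set therefore excludes project 1, whereas every optimal set contains it. No policy is both myopic and optimal. ∎

**Corollary 1.** Fix $M,N,\beta,\sigma$ as in Theorem 3, and consider the rational instances satisfying the assumptions listed there. Whether a myopic policy is optimal for $H=\infty$ is undecidable on this class. Every recursively enumerable list of decidable sufficient conditions for that property misses an instance of the class on which all myopic policies are optimal. Both statements also hold for the property of being optimal at all finite horizons.

*Proof.* Undecidability follows from Theorem 3 and [13]. A list that missed no such instance would let us enumerate the unsolvable PCP instances. The solvable ones are enumerable too, so PCP would be decidable. ∎

**Remark.** These results concern exact optimality, as does [1], and the losses in our instances are small. For Theorem 3 this is unavoidable. Truncating the horizon approximates discounted values to any accuracy, so no computable positive lower bound on the loss can hold in case (ii).

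## V. Conclusion

The conditions of [1] do not guarantee myopic optimality once projects have three states. With the stronger observation condition (1), they do guarantee it for one play or for binary observations. With at least two plays and three observation values, infinite-horizon myopic optimality is undecidable even under (1) and any fixed margin of reward separation. Further sufficient conditions may be found for that case, but no effective list of them can be complete.

## Appendix A: Proofs of Lemma 1 and Proposition 1

*Lemma 1(a).* We use backward induction for finite $H$; the case $H=\infty$ follows by taking limits. In slot $H$ we have $C_H=0$. Also $G'(\check x-x)=\beta(R+G)'A'(\check x-x)\ge0$, because $R+G$ is nondecreasing.

For $t<H$, couple the next beliefs $\xi,\check\xi$ of the changed project so that $\xi\le_r\check\xi$. This is automatic if the project is passive. If it is active, couple its observations so that $y\le\check y$. Give the other projects the same observations in both profiles.

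By induction, every $W_{t+1}(\cdot,U')$ increases by an amount in $[0,(R+G)'(\check\xi-\xi)]$, and hence so does $V_{t+1}$. Since $\mathbb E(\check\xi-\xi)=A'(\check x-x)$, taking expectations and multiplying by $\beta$ proves the claim.

*Lemma 1(b).* Replace $x^{(i)}$ by $x^{(j)}$. By symmetry, $U$ and $U^+$ then have the same $C_t$. By (a), restoring $x^{(i)}$ raises each of the two values by an amount in $[0,G'(x^{(i)}-x^{(j)})]$. ∎

*Proposition 1.* The formulas in part 1 follow from $\langle s\rangle=\langle s^3\rangle=0$. The partial derivatives of $F$ have the signs of $1-m\lambda^2z^2$ and $1-m\theta^2$, both positive.

For part 2, the logarithmic derivative in $s\in[-1,1]$ of the likelihood ratio is
$$\frac{\theta}{1+\theta s}+\frac{v}{1+vs}-\frac{v'}{1+v's}.$$
The first term has absolute value at least $2|\theta|/3\ge8\nu/3$. The other two total at most $2\nu/(1-\nu)<8\nu/3$ in absolute value. So the sign is that of $\theta$.

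For part 3, note that $[v]$ increases strictly with $v$. Also $A'e_1,A'e_X=[\mp\lambda]$ and $(A')^2e_1,(A')^2e_X=[\mp m\lambda^2]$. Apply part 2 with $\nu=\lambda$ and with $\nu=m\lambda^2$.

Part 4 follows from $AR=As=m\lambda s$. ∎

## Appendix B: Proof of Lemma 2

Put $v_p=\lambda z(p)$, $v_q=\lambda z(q)$ and $\Delta=v_p-v_q>0$. Call the projects holding $p$ and $q$ the *candidates*. Since $N=M+1$, Lemma 1(b) and condition 1.5 show that it is optimal in slot $t+1$ to omit a project whose belief is below all the others. We claim that the following rule does this, whichever candidate was active in slot $t$.

- If the active candidate returned $y<Y$, omit it.
- Otherwise, in Example B, omit project 3 if it returned $y<Y$.
- Otherwise omit the passive candidate.

In Example A, (2) gives $0=v_q<v_p<\lambda^3$. Since $|\theta_1|>\lambda/4$, the claim follows from Proposition 1.2.

In Example B, that proposition settles every comparison with the passive candidate. It remains to compare the two active projects when both return $y<Y$. As $\eta\to0$, we have $\theta_2\to\theta_1$ and $v_p,v_q\to-m\lambda/10$. So for small $\eta$ the active candidate ends strictly below $[\theta_1]$, which is the lowest possible belief of project 3.

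These comparisons are strict, so they persist under the stated changes of parameters.

Let $c=c_Y$. The constraint $\sum c_y\theta_y=0$ gives $c\le\frac16$ in both examples. For an active project with predicted belief $[v]$, the probability of observation $Y$ and the expected next reward restricted to that event are
$$g(v)=c\Bigl(1+\frac v3\Bigr),\qquad f(v)=cm\Bigl(\frac12+\frac{13v}{12}\Bigr).$$
Let the active and passive candidates have predicted beliefs $[v]$ and $[v']$. The expected reward of the rule in slot $t+1$ is
$$\Phi(v,v')=\begin{cases}f(v)+mv'\,(1-g(v))&\text{in Example A},\\ f(v)+mv'\,(1-c\,g(v))+f(0)g(v)&\text{in Example B}.\end{cases}$$
The last term is the reward of project 3. That project contributes $f(0)$ on observation $Y$, and $-f(0)(1-g(v))$ on the other observations. Therefore
$$\frac{\Phi(v_p,v_q)-\Phi(v_q,v_p)}{m\Delta}=\begin{cases}\frac{25}{12}c-1&\text{in Example A},\\[2pt] \frac{13}{12}c+\frac76c^2-1&\text{in Example B},\end{cases}$$
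and both values are below $-\frac12$.

Let $\Psi(x,x')$ be the expectation of $C_{t+1}$ under the rule, when the active candidate has belief $x$ and the passive one has belief $x'$. By Lemma 1(a), $\Psi(q,p)\ge\Psi(q,q)$.

To compare $\Psi(p,q)$ with $\Psi(q,q)$, couple the active candidate's observations monotonically. With the set of slot $t+1$ held fixed, Lemma 1(a) bounds the expected increase by $\gamma m\Delta$. The set chosen by the rule differs with probability at most $g(v_p)-g(v_q)=c\Delta/3$. All predicted beliefs are comparable, so by Lemma 1(b) such a change of set alters $C_{t+1}$ by at most $2\gamma$. Hence $\Psi(p,q)-\Psi(q,p)\le2\gamma m\Delta$, and
$$C_t(U_p)-C_t(U_q)\le\beta m\Delta\bigl(-\tfrac12+2\gamma\bigr)\le-\tfrac14\beta m\Delta.\qquad∎$$

## Appendix C: Proof of Lemma 3

None of $\mathsf k_1,\dots,\mathsf k_5,\mathsf e$ is a prefix of another. The codes are therefore recognized by a fixed deterministic automaton with some undefined transitions and one accepting state. Its state records the part of $\mathsf p$, $\mathsf k_i$ or $\mathsf e$ read so far, and whether some $\mathsf k_i$ has been completed. The only branching is between $\mathsf u$ and $\mathsf v$. So each non-accepting state has a *forbidden* letter, meaning one whose transition is undefined.

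Give each non-accepting state six coordinates. Add a *result* coordinate and a *guard* coordinate, for $r$ coordinates in total. Let $a$ and $b$ be the integers whose base-3 expansions are the two PCP concatenations read so far. Along a proper prefix of a code, the coordinates of the current state will hold
$$(1,\ a,\ b,\ a^2,\ ab,\ b^2),$$
and all other coordinates will be zero. This defines $\alpha_0$, with $a=b=0$.

Define preliminary matrices as follows.

- A transition between non-accepting states moves the six numbers to the new state. If it completes $\mathsf k_i$, it also appends $\mathsf a_i$ and $\mathsf b_i$. Appending is affine in $a$ and in $b$, so it acts on the six numbers by a nonnegative integer matrix.
- The accepting transition writes $2(a-b)^2-1$ into the result coordinate.
- A forbidden letter adds the six coordinates of the state to the guard.

Choose an integer $C$ exceeding twice the total absolute weight of any column, summed over the three matrices. Number the state coordinates $k=1,\dots,r-2$. Add $kC$ to diagonal entry $k$ in the matrix of one letter forbidden at that state. In all three matrices, give the result coordinate the diagonal entry $rC$ and the guard the diagonal entry $2rC$. These are $E_1,E_2,E_3$.

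Let $\omega_0$ have weight 1 on the first coordinate of each state and on the result, weight $3rC$ on the guard, and weight 0 elsewhere.

*Signs.* A proper prefix of a code has $\psi=1$. If a word begins with a code, only the result coordinate survives, and $\psi$ has the sign of $2(a-b)^2-1$. This is negative if $a=b$ and positive otherwise. Since the digits are 1 and 2, $a=b$ holds exactly for solutions.

Every other word meets a first forbidden letter. Let $\nu\ge1$ be the $\ell_1$-norm of the vector just before it. State coordinates stay nonnegative, so $j$ letters after the forbidden one the guard is at least $\nu(2rC)^j$. The other coordinates then have total norm at most $\nu(2rC)^{j+1}$. Thus $\psi\ge\nu(2rC)^j(3rC-2rC)>0$.

*Spectrum.* The column Gershgorin discs of $E_0$ lie in the open discs of radius $C/2$ about $C,2C,\dots,(r-2)C,3rC,6rC$. These discs are disjoint, so each contains exactly one eigenvalue. That eigenvalue is positive, since non-real eigenvalues come in conjugate pairs.

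*Size.* Multiply the three matrices by a common small positive rational, and $\omega_0$ by another. This gives part 2 and preserves parts 1 and 3. ∎

## Appendix D: Proof of Lemma 4

For $0\le y\le3$, put
$$P_y=\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\begin{pmatrix}\pi_y&0\\0&E_y\end{pmatrix},$$
and let
$$\alpha=e_1\otimes\begin{pmatrix}1\\\alpha_0\end{pmatrix},\qquad \omega=e_1\otimes\begin{pmatrix}0\\\epsilon^2\omega_0\end{pmatrix}+e_2\otimes\begin{pmatrix}1\\0\end{pmatrix}.$$
The matrices have order $\ell$, and $P_0=P_1+P_2+P_3$ is invertible and diagonalizable over $\mathbb R$. By (4),

$$\chi_t=\epsilon^{t+2}\,\omega'P_h\alpha/D(h).\tag{7}$$

*Observations.* The vector $\varphi=s^3-(\langle s^4\rangle/m)s$ is orthogonal to $\mathbf 1,s,s^2$. For a small rational $\tau>0$, subtract $\tau\varphi$ from column 2 of $B$ and add it to column 3. The resulting matrix $\tilde B$ is stochastic, and its columns have the same moments of orders 0, 1 and 2 as those of $B$.

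The columns of $\tilde B$ are polynomials in $s$ of degree at most 3. They are linearly independent: their sum is $\mathbf 1$, the first has degree 1, and the third has degree 3.

*Hidden directions.* Let $u_0,\dots,u_\ell$ be copies of $(1,-5,10,-10,5,-1)$ supported on disjoint blocks of six consecutive states. Five states remain unused. Each $u_k$ is a fifth difference, so it is orthogonal to all polynomials in $s$ of degree at most 4.

The vectors $\mathbf 1,s,\dots,s^4$ and $\tilde B(y)u_k$, for $1\le y\le3$ and $0\le k\le\ell$, are linearly independent. Indeed, in any linear relation the polynomial part vanishes on the five unused states, so it is zero. On each block, a combination of the columns of $\tilde B$ then vanishes at six points, so it is trivial.

Put $S=(u_1,\dots,u_\ell)$. By this independence, we can compute a rational $\ell\times X$ matrix $L$ with
$$Ls^j=0\quad(0\le j\le4),\qquad L\tilde B(y)S=P_y,\qquad L\tilde B(y)u_0=\alpha/3\quad(1\le y\le3).$$
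Summing over $y$ gives $LS=P_0$ and $Lu_0=\alpha$. The new instance has observation matrix $\tilde B$ and
$$\tilde A'=A'+\epsilon SL,\qquad\tilde R=s+\epsilon L'\omega,\qquad x_0^{(1)}=[z_0/m]+\epsilon u_0,\qquad x_0^{(n)}=[0]\ \ (n\ge2).$$

*Part 1.* The rows of $\tilde A$ and the vector $x_0^{(1)}$ sum to one, because $\mathbf 1'u_k=0$. In the base instance the following hold strictly:

- positivity of all entries;
- conditions 1.1–1.3, the first inequality of (1), and the second if $M\ge2$;
- the chain $A_1\le_r[0]\le_r[z_0/m]\le_rA_X$;
- monotonicity of $R$, $R-G$ and $R-\sigma G$.

These are finitely many strict inequalities between continuous rational functions of the data. With $\epsilon=0$, halve $\tau$ until they hold. Then compute $L$, which does not depend on $\epsilon$, and halve $\epsilon$ until they hold again.

Next, $\tilde A'\mathbf 1=\mathbf 1$, $\tilde A's=m\lambda s$ and $\tilde A'S=\epsilon SP_0$. This gives $\ell+2$ independent eigenvectors with nonzero real eigenvalues. Since $\tilde A$ has rank at most $\ell+2$, it is diagonalizable over $\mathbb R$.

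*Parts 2–4.* For a belief $x$, put $z=s'x$ and $\zeta=Lx$. Then $\tilde A'x=[\lambda z]+\epsilon S\zeta$. Each $u_k$ is orthogonal to $\tilde B(y)\mathbf 1$ and $\tilde B(y)s$, while $\tilde B(y)[\lambda z]$ is a polynomial of degree at most 4. Hence
$$\mathbf 1'\tilde B(y)\tilde A'x=d_y(z),\qquad s'\tilde B(y)\tilde A'x=d_y(z)F_{\theta_y}(z),\qquad L\tilde B(y)\tilde A'x=\epsilon P_y\zeta .$$
So observation $y$ has probability $d_y(z)$, and the update is
$$(z,\zeta)\ \longmapsto\ \Bigl(F_{\theta_y}(z),\ \frac{\epsilon P_y\zeta}{d_y(z)}\Bigr).$$
The same formula with $y=0$ describes a passive slot. The initial scores are unchanged, which proves part 2.

The expected reward is $\tilde R'x=z+\epsilon\,\omega'\zeta$. Projects $n\ge2$ start with $\zeta=0$ and keep it, which proves part 4. Project 1 starts with $\zeta=\epsilon\alpha$, so in slot $t$ it has $\zeta=\epsilon^{t+1}P_h\alpha/D(h)$. With (7), this proves part 3. ∎
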